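# Zeros of Accretive Operators in Arbitrary Banach Spaces: When the Halpern-Type Proximal Scheme Follows the Resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/r_{n+1}\to0$, for an m-accretive operator with a zero in an arbitrary Banach space. If $J_tu\to p$ as $t\to\infty$, then $\limsup\|x_n-p\|\le\Theta\|u-p\|$, where $\Theta\in[0,1]$ is given explicitly by the parameters. For every choice of such parameters, equality occurs in a separable reflexive space. When $\inf r_n>0$, convergence of $J_tu$ passes to the scheme regardless of $\Theta$ if the norm is uniformly Gâteaux differentiable, whereas it does so in all smooth reflexive spaces exactly when $\Theta=0$. We also determine the parameters for which the converse implication holds in all Banach spaces.

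*Mathematics Subject Classification.* 47H06, 47J25, 65J15.

*Keywords and phrases.* Accretive operator, Halpern iteration, proximal point algorithm, Tauberian theorem.

## 1. Introduction

Throughout, $X$ is a real Banach space, convergence means convergence in norm, and $s_+=\max\{s,0\}$. An operator $A\subset X\times X$ is *accretive* when

$$\|x_1-x_2\|\le\|x_1-x_2+r(w_1-w_2)\|,\qquad w_i\in Ax_i,\ r>0. \tag{1.1}$$

This is equivalent to the definition through the duality map (see [2]). Our standing assumptions are that $F:=A^{-1}(0)$ is nonempty and that some closed convex set $C$ satisfies

$$D(A)\subset C\subset R(I+rA),\qquad r>0.$$

The case $C=X$ is that of an *m-accretive* operator. The *resolvent* $J_r=(I+rA)^{-1}$ is a nonexpansive self-mapping of $C$ with fixed point set $F$. By (1.1), $\|x-J_1x\|\le\|w\|$ for $w\in Ax$. Consequently

$$w_n\in Ay_n,\quad y_n\to p,\quad w_n\to0\quad\Longrightarrow\quad p\in F. \tag{1.2}$$

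To measure the smoothness of the norm in a direction $v\in X$, put

$$\kappa_t(v):=\sup_{\|x\|=1}\frac{\|x+tv\|+\|x-tv\|-2}{t},\qquad \kappa(v):=\lim_{t\downarrow0}\kappa_t(v).$$

By convexity $\kappa_t(v)$ is nondecreasing in $t>0$, and by homogeneity

$$\|e+sv\|+\|e-sv\|-2\|e\|\le s\,\kappa_{s/\varepsilon}(v),\qquad \|e\|\ge\varepsilon>0,\ s>0. \tag{1.3}$$

The norm is *uniformly Gâteaux differentiable* precisely when $\kappa(v)=0$ for all $v$. The space is *smooth* if its norm is Gâteaux differentiable away from the origin.

The following result is due to Reich [10] and to Takahashi and Ueda [14].

**Theorem 1.1.** ([10, 14]) *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm, and suppose that its nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings. Then $\lim_{t\to\infty}J_tu$ exists for each $u\in C$.*

These hypotheses hold in uniformly smooth spaces, and in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

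Our examples are built from retractions. A nonexpansive self-mapping $\Pi$ of a Banach space $Y$ is a *sunny nonexpansive retraction* if $\Pi(\Pi y+s(y-\Pi y))=\Pi y$ for all $y\in Y$ and $s\ge0$. We write $\mathbb R\oplus_1Y$ for $\mathbb R\times Y$ with the norm $|s|+\|y\|$.

Domínguez Benavides, López Acedo and Xu [5, Theorem 2.1] proved that the scheme (I) below converges if $X$ is uniformly smooth with a weakly continuous duality map, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $r_n\to\infty$. We keep their conditions on $(\alpha_n)$ and determine what becomes of this theorem in an arbitrary Banach space.

In Section 2 we assume that $J_tu\to p$ and give two bounds for $\limsup\|x_n-p\|$. The first needs $\alpha_n/r_{n+1}\to0$ in an averaged sense and involves a number $\Theta$ determined by the parameters. The second needs $\inf r_n>0$, involves $\kappa(u-p)$, and together with Theorem 1.1 contains the theorem of [5]. In Section 3 we show that the first bound is always attained, and that smoothness and reflexivity cannot replace uniform Gâteaux differentiability. Section 4 decides when convergence of the scheme forces convergence of $J_tu$.

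## 2. The Iterative Scheme (I)

Fix $u,x_0\in C$, $(\alpha_n)\subset[0,1]$ and $(r_n)\subset(0,\infty)$. The scheme is

$$x_{n+1}:=\alpha_nu+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0. \tag{I}$$

Put $a_k:=\alpha_{k-1}$ and $\omega_{k,n}:=\prod_{i=k+1}^n(1-a_i)$ for $0\le k\le n$. Since $\omega_{k,n}a_k=\omega_{k,n}-\omega_{k-1,n}$,

$$\sum_{k=m+1}^n\omega_{k,n}a_k=1-\omega_{m,n},\qquad \sum_{k=1}^m\omega_{k,n}a_k\le\omega_{m,n}. \tag{2.1}$$

We shall refer to two conditions.

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(ii) For every $\delta>0$, $\ \Delta_n(\delta):=\sum_{k=1}^n\omega_{k,n}(a_k-\delta r_k)_+\to0$.

Under (i), $\omega_{k,n}\to0$ for each fixed $k$. Hence (ii) then holds whenever $\alpha_n/r_{n+1}\to0$, and in particular whenever $\inf r_n>0$.

A *jump* of $(\lambda_1,\dots,\lambda_n)$ is an index $k<n$ with $\lambda_{k+1}\ne\lambda_k$. Define

$$E_n(K):=\inf\Big\{\sum_{k=1}^n\omega_{k,n}|a_k-\lambda_kr_k|:\ (\lambda_k)\in[0,\infty)^n\text{ has at most }K\text{ jumps}\Big\},$$

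$$\Theta:=\inf_{K\ge0}\ \limsup_{n\to\infty}E_n(K).$$

Thus $\Theta$ measures how well the ratios $\alpha_{k-1}/r_k$ can be approximated by step functions with boundedly many steps. The choice $\lambda_k=0$ shows that $\Theta\le1$.

**Remark 2.1.** The scheme combines the methods of Rockafellar [12] and Halpern [6]. Under (i), Kamimura and Takahashi [7] proved convergence in the spaces of Theorem 1.1 when $r_n\to\infty$. Aoyama and Toyoda [1] needed only $\inf r_n>0$, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Kohlenbach [8] gave a quantitative version of their theorem. All these results depend on uniform differentiability of the norm.

**Remark 2.2.** The closest work without such geometry is that of Ziliotto on the operators of stochastic games. In [15] he proved that the finite-horizon values converge if and only if the discounted values do. In [17, Theorem 1.8] he passed from these to weights that are $\ell^1$-close to step functions with a fixed number of steps. Counterexamples for specially constructed weights appear in [16, 17]. Theorems 2.1(a) and 4.1(a) adapt his idea of comparing the iteration with a discounted fixed point on each of a few blocks. Beyond the extension to resolvents with variable steps, our contribution is the exact error constant and the necessity of the conditions for every parameter sequence.

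We write $y_n:=J_{r_n}x_n$ and $w_n:=(x_n-y_n)/r_n\in Ay_n$, so that

$$y_k+r_kw_k=a_ku+(1-a_k)y_{k-1},\qquad k\ge1. \tag{2.2}$$

For $q\in F$, induction gives $\|y_n-q\|\le\|x_n-q\|\le\max\{\|u-q\|,\|x_0-q\|\}$. So both sequences are bounded, and $x_{n+1}-y_n\to0$ under (i).

For $\lambda>0$ let $z_\lambda:=J_{1/\lambda}u$. This family is bounded, and $\lambda(u-z_\lambda)\in Az_\lambda$. If $z_\lambda\to p$ as $\lambda\downarrow0$, then $p\in F$ by (1.2).

The main theorem rests on two lemmas.

**Lemma 2.1.** *If $\lambda\ge0$ and $\lambda(u-z)\in Az$, then*

$$\|y_k-z\|\le(1-a_k)\|y_{k-1}-z\|+|a_k-\lambda r_k|\,\|u-z\|.$$

*Proof.* By (1.1) and (2.2),

$$\|y_k-z\|\le\|y_k-z+r_k(w_k-\lambda(u-z))\|=\|(1-a_k)(y_{k-1}-z)+(a_k-\lambda r_k)(u-z)\|.\qquad\blacksquare$$

The next proof is a variable-step form of the argument of Reich and Shafrir [11] for firmly nonexpansive mappings.

**Lemma 2.2.** *If $\alpha_n\to0$ and $r_*:=\inf r_n>0$, then $w_n\to0$.*

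*Proof.* By (2.2), $y_k+r_kw_k=y_{k-1}+e_k$ with $e_k\to0$. In particular $(r_kw_k)$ is bounded, so $c:=\limsup\|w_k\|$ is finite. Suppose that $c>0$. By (1.1),

$$\|y_k-y_{k-1}\|\le\|y_k-y_{k-1}+r_k(w_k-w_{k-1})\|=\|e_k-r_kw_{k-1}\|.$$

Hence $\|w_k\|\le\|w_{k-1}\|+2\|e_k\|/r_*$.

Let $n$ run through a subsequence along which $\|w_n\|\to c$. Then $\|w_{n-i}\|\to c$ for each fixed $i\ge0$, so $r_{n-i}$ stays bounded. After a diagonal extraction, $r_{n-i}\to s_i\in[r_*,\infty)$ for every $i$. Thus $\|y_{n-i}-y_{n-i-1}\|\to cs_i$. Put $t_i=s_0+\dots+s_{i-1}$. We claim that

$$\|y_n-y_{n-i}\|\to ct_i,\qquad i\ge1.$$

This is true for $i=1$. Assume it for $i$, and let $m=n-i$. Applying (1.1) with $r=r_nr_m/(r_n+r_m)$ gives

$$(r_n+r_m)\|y_n-y_m\|\le r_m\|y_{n-1}+e_n-y_m\|+r_n\|y_n-y_{m-1}-e_m\|.$$

The triangle inequality gives $\limsup\|y_{n-1}-y_m\|\le c(t_i-s_0)$. Therefore

$$(s_0+s_i)ct_i\le s_ic(t_i-s_0)+s_0\liminf\|y_n-y_{m-1}\|,$$

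that is, $\liminf\|y_n-y_{m-1}\|\ge ct_{i+1}$. The triangle inequality supplies the matching upper bound, and the claim follows. Since $t_i\ge ir_*$, this contradicts the boundedness of $(y_n)$. ∎

**Theorem 2.1.** *Let $X$ be any real Banach space. Assume (i), and suppose that $J_tu\to p$ as $t\to\infty$.*

*(a) If (ii) holds, then $\limsup_n\|x_n-p\|\le\Theta\,\|u-p\|$.*

*(b) If $\inf r_n>0$, then $\limsup_n\|x_n-p\|\le\min\{\Theta\|u-p\|,\ \kappa(u-p)\}$.*

*Proof.* Put $v=u-p$ and $z_0=p$. It suffices to estimate $\|y_n-p\|$.

(a) Fix $K$ and $\varepsilon>0$. Choose $\delta>0$ with $\|z_\lambda-p\|\le\varepsilon$ for $0\le\lambda\le\delta$. Let $(\lambda_k)\in[0,\infty)^n$ have at most $K$ jumps, and put $\mu_k=\min\{\lambda_k,\delta\}$ and $\mu_0=\mu_1$. Truncation creates no new jumps, and

$$|a_k-\mu_kr_k|\le|a_k-\lambda_kr_k|+(a_k-\delta r_k)_+.$$

By Lemma 2.1, the numbers $d_k=\|y_k-z_{\mu_k}\|$ satisfy

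$$d_k\le(1-a_k)d_{k-1}+2\varepsilon\,\mathbf 1_{\{\mu_k\ne\mu_{k-1}\}}+(\|v\|+\varepsilon)|a_k-\mu_kr_k|.$$

Iterating and taking the infimum over $(\lambda_k)$, we obtain

$$\|y_n-p\|\le\omega_{0,n}(\|y_0-p\|+\varepsilon)+(2K+1)\varepsilon+(\|v\|+\varepsilon)\big(E_n(K)+\Delta_n(\delta)\big).$$

Now let $n\to\infty$, then $\varepsilon\to0$, and finally $K\to\infty$.

(b) By (a), only the bound $\kappa(v)$ remains to be proved. Put $e_n=y_n-p$ and let $0<s\le1$. The first step is a norm version of an argument of Shioji and Takahashi [13]. By (1.1) with $r=s/\lambda$,

$$\|y_n-z_\lambda\|\le\|y_n-z_\lambda-s(u-z_\lambda)\|+\frac s\lambda\|w_n\|.$$

Hence $\|e_n\|\le\|e_n-sv\|+2\|z_\lambda-p\|+(s/\lambda)\|w_n\|$. Let $n\to\infty$, using Lemma 2.2, and then let $\lambda\downarrow0$. This gives

$$\liminf_{n\to\infty}\big(\|e_n-sv\|-\|e_n\|\big)\ge0. \tag{2.3}$$

Given $\varepsilon>0$, fix $s$ with $\kappa_{s/\varepsilon}(v)\le\kappa(v)+\varepsilon$, and put $b=\kappa(v)+2\varepsilon$. For large $k$ we have $1-a_k-a_k/s\ge0$, so

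$$\|e_k\|\le\|(1-a_k)e_{k-1}+a_kv\|\le(1-a_k)\|e_{k-1}\|+a_k\frac{\|e_{k-1}+sv\|-\|e_{k-1}\|}{s}.$$

If $k$ is large and $\|e_{k-1}\|\ge\varepsilon$, the last quotient is at most $b$, by (1.3) and (2.3). If $k$ is large and $\|e_{k-1}\|<\varepsilon$, then $\|e_k\|\le\varepsilon+a_k\|v\|\le b$. In both cases

$$(\|e_k\|-b)_+\le(1-a_k)(\|e_{k-1}\|-b)_+.$$

By (i), $\limsup\|e_k\|\le b$. Since $\varepsilon$ is arbitrary, (b) follows. ∎

The condition $\Theta=0$ is easy to check for the usual parameters.

**Proposition 2.1.** *Suppose that all $\alpha_n>0$, and put $\rho_k=r_k/a_k$. If*

$$b:=\sup_n\sum_{k=2}^n\omega_{k,n}\,|\log(\rho_k/\rho_{k-1})|<\infty,$$

*then $\Theta=0$. In particular, $\Theta=0$ if $\log(\rho_k/\rho_{k-1})=O(a_k)$.*

*Proof.* Fix $\eta\in(0,1)$ and $n$. Let $m\ge1$ be the least index with $\omega_{m,n}\ge\eta$. Take $\lambda_k=0$ for $k<m$; by (2.1) these terms contribute at most $\eta$.

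The variation of $\log\rho_k$ on $[m,n]$ is at most $b/\eta$. Starting with $l=m$, take $\lambda_k=1/\rho_l$ as long as $|\log(\rho_k/\rho_l)|\le\eta$, and reset $l=k$ when this fails. There are at most $K=1+b/\eta^2$ jumps, and $|a_k-\lambda_kr_k|\le(e^\eta-1)a_k$ for $k\ge m$. Thus $E_n(K)\le\eta+e^\eta-1$ for all $n$. Let $\eta\to0$. The last assertion follows from (2.1). ∎

**Corollary 2.1.** *Assume (i). In each of the following cases, $(x_n)$ converges to a point of $F$ for all $u,x_0\in C$.*

*(1) $X$ is as in Theorem 1.1 and $\inf r_n>0$.*

*(2) Condition (ii) holds, $\Theta=0$, $X$ is $\mathbb R^d$ with any norm, and the graph of $A$ is semialgebraic.*

*(3) Condition (ii) holds, $\Theta=0$, and $X$ is the space of continuous functions on a compact connected smooth manifold $M$ without boundary, with the supremum norm. The relation $w\in Av$ means that $H(x,d_xv)-c(H)=w(x)$ in the viscosity sense, where $H:T^*M\to\mathbb R$ is continuous, convex and coercive in the momentum, and $c(H)$ is its critical value.*

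*Proof.* By Theorem 2.1 we need only show that $J_tu$ converges. In case (1) this is Theorem 1.1. In case (2) the coordinates of $J_tu$ are bounded semialgebraic functions of $t$, hence eventually monotone.

In case (3), $A$ is m-accretive by the existence and comparison theorems for the discounted equation, and the critical solutions are its zeros (see [4]). The main theorem of [4] states that, for every such Hamiltonian, the solution of $\lambda v+H(x,d_xv)=c(H)$ converges uniformly as $\lambda\downarrow0$. If $u$ is of class $C^1$, then $z_\lambda-u$ solves this equation for the Hamiltonian $H(x,d_xu+\cdot)$, which has the same critical value. So $z_\lambda$ converges. Density and the nonexpansiveness of $J_t$ extend this to every $u$. ∎

**Remark 2.3.** Case (1) contains [5, Theorem 2.1] and the results of [1, 7] quoted in Remark 2.1. It uses neither weak continuity of a duality map, nor uniform convexity, nor $r_n\to\infty$. According to the recent preprint [9], the fixed point hypothesis of Theorem 1.1 holds in every reflexive space; we do not rely on this. Cases (2) and (3) allow nonsmooth spaces, and (3) nonreflexive ones.

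**Remark 2.4.** Let $\alpha_n=(n+1)^{-\sigma}$ and $r_n=(n+1)^\tau$, where $0<\sigma\le1$ and $\tau>-\sigma$. Then (i) and (ii) hold, and $\Theta=0$ by Proposition 2.1.

In contrast, $\alpha_n=1/(n+1)$ and $r_n=2^n$ satisfy the parameter conditions of [5] but give $\Theta=1$. Indeed, the sum defining $E_n(K)$ is then $n^{-1}\sum_{k\le n}|1-\lambda_kk2^k|$. For $\eta\in(0,1)$, at most $(K+1)(1+\log_2(2/\eta))$ indices have $\lambda_kk2^k\in[\eta,2]$, and all other summands are at least $1-\eta$.

## 3. Sharpness of the Conditions

We now construct operators whose iterates solve a penalized form of the minimization problem defining $E_n(K)$. Realizing a recursive estimate by a mapping that is nonexpansive for a supremum norm is an approach also used by Bravo and Cominetti [3], for Mann's iteration.

**Lemma 3.1.** *Let $\Pi$ be a sunny nonexpansive retraction of a Banach space $Y$, and let $f:\mathbb R\to Y$ be nonexpansive with $\Pi f(0)=0$. There is an m-accretive operator $A$ in $\mathbb R\oplus_1Y$, with $0\in A0$, such that for $u=(1,0)$ and $x_0=0$,*

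$$J_tu=\big(0,\Pi(tf(1/t))\big),\qquad J_{r_k}x_k=(0,y^k),$$

*where*

$$y^0=0,\qquad y^k=\Pi\big((1-a_k)y^{k-1}+r_kf(a_k/r_k)\big). \tag{3.1}$$

*Proof.* The mappings $S_r(s,y)=(0,\Pi(y+rf(s/r)))$, $r>0$, are nonexpansive. Let $A$ consist of the pairs $((0,y),(\tau,h))$ with $\Pi(y+h+f(\tau))=y$. Since $\Pi$ is sunny, this equation is equivalent to $\Pi(y+r(h+f(\tau)))=y$, for any $r>0$. In other words, $w\in Az$ if and only if $S_r(z+rw)=z$. This gives (1.1), $R(I+rA)=\mathbb R\oplus_1Y$ and $J_r=S_r$. The remaining assertions follow by substitution. ∎

We also use an elementary fact. If $\phi_1,\phi_2,\dots$ are the nearest point maps of $\mathbb R$ onto compact intervals with disjoint interiors, then

$$\sum_L|\phi_L(\tau)-\phi_L(\tau')|\le|\tau-\tau'|. \tag{3.2}$$

**Theorem 3.1.** *Assume (i) and (ii). There are a separable reflexive space $X$, an m-accretive operator $A$ in $X$ and points $u,x_0$ such that*

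$$\|u\|=1,\qquad J_tu\to0\in F,\qquad \limsup_{n\to\infty}\|x_n\|=\Theta.$$

*If $\Theta>0$, the sequence $(x_n)$ does not converge.*

*Proof.* Put $\gamma_0=1$ and $n_0=0$. For $L=1,2,\dots$, first choose $n_L>n_{L-1}$ such that

$$E_{n_L}(2L^2+2)\ge\Theta-\frac1L,\qquad \Delta_{n_L}(\gamma_{L-1})\le\frac1L. \tag{3.3}$$

Then choose an integer $N_L\ge2$ so large that $\gamma_L:=\gamma_{L-1}/N_L$ satisfies

$$2\gamma_L\sum_{k=1}^{n_L}r_k\le\frac1L. \tag{3.4}$$

Let $Y$ be the $\ell^2$-sum of the spaces $\ell_\infty^{N_L}$, which we call blocks, and let $X=\mathbb R\oplus_1Y$.

On block $L$, put $\varepsilon_1=0$ and $\varepsilon_i=1/L$ for $2\le i\le N_L$, and define

$$(\Pi_Lg)_j=\min\{g_j,M(g)\},\qquad M(g)=\min_i(g_i+\varepsilon_i).$$

This mapping is nonexpansive. For $s\ge0$, the vector $g'=\Pi_Lg+s(g-\Pi_Lg)$ agrees with $g$ where $g_j\le M(g)$, and it is at least $M(g)$ elsewhere. The minimum defining $M(g)$ is attained at a coordinate of the first kind. Hence $M(g')=M(g)$ and $\Pi_Lg'=\Pi_Lg$. As $\Pi_L0=0$, the blockwise mapping $\Pi=(\Pi_L)$ is a sunny nonexpansive retraction of $Y$.

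Let $\phi_L$ be the nearest point map onto $[\gamma_L,\gamma_{L-1}]$. Define $f=(f_L)$ by

$$f_{L,j}(\tau)=\operatorname{dist}\big(\phi_L(\tau),[(j-1)\gamma_L,j\gamma_L]\big),\qquad1\le j\le N_L.$$

Since $\|f_L(\tau)\|_\infty\le\gamma_{L-1}$, $f$ takes values in $Y$. It is nonexpansive by (3.2).

The vector $f_L(\tau)$ is nonnegative and always has a zero coordinate. If $\tau\le\gamma_L$, its first coordinate is zero. Therefore $\Pi f(0)=0$, and the operator of Lemma 3.1 satisfies

$$\|J_tu\|^2\le\sum_{L:\ \gamma_L<1/t}L^{-2}\to0\qquad(t\to\infty).$$

Fix $L$ and let $n=n_L$. Since $(\Pi_Lg)_j=\min_i(g_i+\varepsilon_i\mathbf 1_{\{i\ne j\}})$, induction in (3.1) shows that $y^n_{L,j}$ is the minimum of

$$V=\sum_{k=1}^n\omega_{k,n}\Big(r_kf_{L,j_k}(a_k/r_k)+\varepsilon_{j_k}\mathbf 1_{\{j_{k+1}\ne j_k\}}\Big)$$

over all $j_1,\dots,j_n\in\{1,\dots,N_L\}$, where $j_{n+1}=j$. We show that $V\ge\Theta-4/L$. We may assume that $V\le1$.

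Let $m\ge1$ be the least index with $\omega_{m,n}\ge1/L$, and consider the jumps of $(j_k)$ at indices $k\ge m$. Each jump with $j_k\ne1$ contributes at least $L^{-2}$ to $V$, so there are at most $L^2$ of them. One of them lies between any two jumps with $j_k=1$. Hence the sequence

$$\lambda_k=0\quad(k<m),\qquad\lambda_k=j_k\gamma_L\quad(m\le k\le n)$$

has at most $2L^2+2$ jumps. For $\tau\ge0$ we have $|\phi_L(\tau)-\tau|\le\gamma_L+(\tau-\gamma_{L-1})_+$, and so

$$|\tau-j\gamma_L|\le f_{L,j}(\tau)+2\gamma_L+(\tau-\gamma_{L-1})_+.$$

Use this with $\tau=a_k/r_k$ for $k\ge m$, and use (2.1) for $k<m$. With (3.3) and (3.4) we get

$$\Theta-\frac1L\le\sum_{k=1}^n\omega_{k,n}|a_k-\lambda_kr_k|\le V+\frac3L.$$

We have proved that

$$y^{n_L}_{L,j}\ge\Theta-\frac4L,\qquad1\le j\le N_L. \tag{3.5}$$

Since $\|x_n\|\ge\|y^n\|$, it follows that $\limsup\|x_n\|\ge\Theta$. Theorem 2.1(a) gives equality. Finally, if $(x_n)$ converges, then so does $(y^n)$, and the $L$-th block of $y^{n_L}$ tends to $0$ in norm. By (3.5) this forces $\Theta=0$. ∎

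The space just constructed is not smooth. The next theorem shows that Theorem 2.1(b) depends on the uniformity of differentiation, and not merely on smoothness.

**Theorem 3.2.** *Assume (i), $r_*:=\inf r_n>0$ and $\Theta>0$. There are a smooth separable reflexive space, an m-accretive operator in it with a zero, and points $u,x_0$ such that $J_tu$ converges and $(x_n)$ does not.*

*Proof.* We keep $X$, $f$, $u$, $n_L$ and $y^k$ from the preceding proof, and change first the operator and then the norm. Put $\mu=\Theta r_*/4$ and

$$(Q_Lg)_j=\min\{g_j,\ \min_ig_i+3/L\},\qquad g\in\ell_\infty^{N_L}.$$

The mapping $Q_L$ preserves order and commutes with the addition of constants. For numbers $\theta_L\in[1/2,1)$, to be chosen, define

$$T(s,y)=\Big(0,\big(\theta_LQ_L(y_L+\mu f_L(s/\mu))\big)_L\Big),\qquad\tilde A=\frac1\mu(I-T).$$

The operator $\tilde A$ is m-accretive for every equivalent norm for which $T$ is nonexpansive, and the given norm is one of these. Its resolvent $z=\tilde J_rx$ is the unique solution of

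$$z=\frac{\mu}{\mu+r}\,x+\frac r{\mu+r}\,Tz. \tag{3.6}$$

*1°. The resolvents converge.* The first coordinate of $\tilde J_tu$ is $\mu/(\mu+t)$. Its $L$-th block $g$ solves

$$g=\frac t{\mu+t}\,\theta_LQ_L\Big(g+\mu f_L\big(\tfrac1{\mu+t}\big)\Big).$$

The right side is a $\theta_L$-contraction in $g$ that preserves the positive cone, so $g\ge0$. At a coordinate $i$ where $f_L(1/(\mu+t))$ vanishes we get $g_i\le\theta_Lg_i$, hence $g_i=0$. It follows that $\|g\|_\infty\le3/L$.

As $t\to\infty$, $g$ tends to the fixed point of $\theta_LQ_L(\cdot+\mu f_L(0))$. Since $\sum L^{-2}<\infty$, $\tilde J_tu$ converges in $X$, and its limit is a zero of $\tilde A$.

*2°. The scheme diverges for suitable $\theta_L$.* Run (I) for $\tilde A$ from $x_0=r_0\tilde A0$, so that $\tilde J_{r_0}x_0=0$. Denote the first coordinate of $\tilde J_{r_k}x_k$ by $\mu\tau_k$ and its $L$-th block by $g^k$. By (3.6), $\tau_k\ge0$ and

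$$r_k\tau_k-a_k=\mu\big((1-a_k)\tau_{k-1}-\tau_k\big),\qquad\tau_0=0.$$

Multiplying by $\omega_{k,n}$ and summing gives $\sum_{k=1}^n\omega_{k,n}r_k\tau_k\le1$. Consequently

$$\sum_{k=1}^n\omega_{k,n}|r_k\tau_k-a_k|\le2\mu\sum_{k=1}^n\omega_{k,n}\tau_k\le\frac{2\mu}{r_*}=\frac\Theta2. \tag{3.7}$$

With $\beta_k=\mu/(\mu+r_k)\le1/2$, (3.6) also gives

$$g^k=\beta_k(1-a_k)g^{k-1}+(1-\beta_k)\theta_LQ_L\big(g^k+\mu f_L(\tau_k)\big),\qquad g^0=0. \tag{3.8}$$

This defines $g^k$ as a continuous function of $\theta_L\in[1/2,1]$ alone.

We compare $g^k$ with $y^k_L$. By (3.1), $y^k_{L,i}\le(1-a_k)y^{k-1}_{L,i}+r_kf_{L,i}(a_k/r_k)$. Equivalently,

$$y^k_{L,i}\le\beta_k(1-a_k)y^{k-1}_{L,i}+(1-\beta_k)\big(y^k_{L,i}+\mu f_{L,i}(a_k/r_k)\big).$$

Any two coordinates of $y^k_L$ differ by at most $1/L$, and the same is true of $y^{k-1}_L$. Since $1+\beta_k\le3(1-\beta_k)$, we deduce for all $i,j$ that

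$$y^k_{L,j}\le\beta_k(1-a_k)y^{k-1}_{L,j}+(1-\beta_k)\big(y^k_{L,i}+\mu f_{L,i}(a_k/r_k)+3/L\big).$$

Together these inequalities say that, coordinatewise,

$$y^k_L\le\beta_k(1-a_k)y^{k-1}_L+(1-\beta_k)Q_L\big(y^k_L+\mu f_L(a_k/r_k)\big).$$

Take $\theta_L=1$ for the moment, and subtract (3.8). Then $d_k=\max_j(y^k_{L,j}-g^k_j)$ satisfies

$$d_k\le\beta_k(1-a_k)d_{k-1}+(1-\beta_k)\big(d_k+\mu|\tau_k-a_k/r_k|\big),$$

that is, $d_k\le(1-a_k)d_{k-1}+|r_k\tau_k-a_k|$. By (3.7), $d_{n_L}\le\Theta/2$, and so (3.5) gives $g^{n_L}_1\ge\Theta/2-4/L$.

By continuity we can fix $\theta_L<1$ with $g^{n_L}_1\ge\Theta/2-5/L$. Doing this for every $L$, we conclude as in Theorem 3.1 that $(x_n)$ diverges.

*3°. A smooth norm.* Put $c_L=2^{-L}(1-\theta_L)N_L^{-1/2}$ and define

$$|y|_*=\|y\|+\sum_L2^{-L}\|y_L\|_\infty,\qquad P(s,y)=2|s|+\big|(\theta_Ly_L)_L\big|_*,$$

$$\nu(s,y)=\Big(s^2+\sum_Lc_L^2\|y_L\|_2^2\Big)^{1/2}.$$

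Then $P$ is an equivalent norm on $X$, $\nu$ is a continuous inner product norm, and

$$P(0,y)+\nu(0,y)\le|y|_*.$$

Let $x=(s,y)$ and $x'=(s',y')$, and write $Tx-Tx'=(0,h)$. Then

$$\|h_L\|_\infty\le\theta_L\|y_L-y'_L\|_\infty+\mu\|f_L(s/\mu)-f_L(s'/\mu)\|_\infty.$$

Since $f$ is nonexpansive and $|\cdot|_*\le2\|\cdot\|$, we get $|h|_*\le P(x-x')$. Hence $T$ is nonexpansive for every norm lying between $P$ and $P+\nu$.

We obtain a smooth norm in this range by the standard device of averaging. Let $(e_i)_{i\ge1}$ enumerate the coordinate vectors of $X$, normalized by $P(e_i)=1$. Let $\xi=\sum_i2^{-i}\xi_ie_i$, where the $\xi_i$ are independent and uniformly distributed on $[-1,1]$. Put

$$\|x\|':=\mathbb E\,P\big(x+\nu(x)\xi\big).$$

The function $s\mapsto\mathbb E\,P(x+s\xi)$ is even and convex, hence nondecreasing for $s\ge0$. It follows that $\|\cdot\|'$ is a norm and that $P\le\|\cdot\|'\le P+\nu$.

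Fix $x\ne0$. A convex function of one variable is differentiable outside a countable set. So, by Fubini's theorem, $P$ is almost surely differentiable at $x+\nu(x)\xi$ in every direction $e_i$. These vectors span a dense subspace, so the subdifferential of $P$ there is a singleton, and $P$ is Gâteaux differentiable there. Since $P$ is Lipschitz and $\nu$ is differentiable at $x$, the chain rule and dominated convergence show that $\|\cdot\|'$ is Gâteaux differentiable at $x$. Thus $(X,\|\cdot\|')$ and $\tilde A$ have the required properties. ∎

We can now classify the parameters.

**Theorem 3.3.** *Assume (i). The following are equivalent.*

*(1) In every Banach space, and for all $A,u,x_0$, if $J_tu\to p$ then $x_n\to p$.*

*(2) The same is true for m-accretive operators in separable reflexive spaces.*

*(3) Condition (ii) holds and $\Theta=0$.*

*If $\inf r_n>0$, the spaces in (2) may also be required to be smooth.*

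*Proof.* Theorem 2.1(a) gives (3) $\Rightarrow$ (1), and (1) $\Rightarrow$ (2) is clear. Assume (2), and let $\delta>0$. Apply Lemma 3.1 with $Y=\mathbb R$, $\Pi=I$ and $f(\tau)=(\tau-\delta)_+$. Then $J_tu=0$ for $t\ge1/\delta$, while $y^n=\Delta_n(\delta)$. So (ii) holds, and Theorem 3.1 gives $\Theta=0$. If $\inf r_n>0$, then (ii) is automatic, and the last assertion follows from Theorem 3.2. ∎

**Remark 3.1.** Take $\alpha_n=1/(n+1)$. By Remark 2.4, the steps $r_n=(n+1)^\tau$, $\tau>-1$, transfer the convergence of $J_tu$ to the scheme in every Banach space. The larger steps $r_n=2^n$ fail to do so even in a smooth reflexive space.

## 4. Convergence of the Resolvents

It remains to ask whether the hypothesis $J_tu\to p$ of Theorem 2.1 is necessary. For $0<h<1$ and $\lambda>0$ put

$$G(h,\lambda):=\inf\Big\{\frac{\sum_{k=m+1}^n\omega_{k,n}|a_k-\lambda r_k|}{1-\omega_{m,n}}:\ 0\le m<n,\ 1-\omega_{m,n}\ge h\Big\},$$

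$$\Theta^*:=\inf_{0<h<1}\ \limsup_{\lambda\downarrow0}G(h,\lambda).$$

The condition $\Theta^*=0$ says that the ratios $a_k/r_k$ stay relatively close, on average, to each small $\lambda$ over a stretch of indices whose weight is bounded below.

**Theorem 4.1.** *Let $X$ be any real Banach space. Assume (i), and suppose that $x_n\to p$.*

*(a) If $\Theta^*=0$, then $J_tu\to p$.*

*(b) If $\inf r_n>0$, then $\limsup_{t\to\infty}\|J_tu-p\|\le\kappa(u-p)$.*

*Proof.* Note that $y_n\to p$, and put $R=\sup_\lambda\|u-z_\lambda\|$.

(a) Fix $\eta\in(0,1)$. There is $h>0$ such that, for every small $\lambda$, some $m<n$ satisfy

$$1-\omega_{m,n}\ge h,\qquad\sum_{k=m+1}^n\omega_{k,n}|a_k-\lambda r_k|\le\eta(1-\omega_{m,n}).$$

By (2.1), $\lambda\sum_{k=1}^nr_k\ge(1-\eta)h$. Hence $n\to\infty$ as $\lambda\downarrow0$. Lemma 2.1 gives

$$\|y_n-z_\lambda\|\le\omega_{m,n}\|y_m-z_\lambda\|+\eta R(1-\omega_{m,n}),$$

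and therefore

$$\|z_\lambda-p\|\le\frac{\|y_n-p\|+\omega_{m,n}\|y_m-p\|}{h}+\eta R.$$

The numerator tends to $0$ as $n\to\infty$, uniformly in $m<n$, because $y_m\to p$ and $\omega_{m,n}\to0$ for each fixed $m$. Since $\eta$ is arbitrary, $z_\lambda\to p$.

(b) Here $w_n\to0$, so $p\in F$ by (1.2). Put $v=u-p$ and $e_\lambda=z_\lambda-p$, and fix $0<s\le1$. Applying (1.1) to $z_\lambda$ and $p$, with $r=s/((1+s)\lambda)$, gives

$$(1+s)\|e_\lambda\|\le\|e_\lambda+sv\|. \tag{4.1}$$

Given $\eta>0$, choose $m$ such that $\|y_k-p\|\le\eta$ and $a_k\le s$ for $k\ge m$. Then fix $n$ with $\sum_{k=m+1}^na_k\ge1$. For $k>m$, (1.1) and convexity give

$$\begin{aligned}
\|y_k-z_\lambda\|&\le\|y_{k-1}-z_\lambda+a_k(u-y_{k-1})\|+\lambda r_kR\\
&\le\|y_{k-1}-z_\lambda\|+\frac{a_k}s\big(\|e_\lambda-sv\|-\|e_\lambda\|+2\eta\big)+\lambda r_kR.
\end{aligned}$$

Sum over $m<k\le n$, use $\|y_n-y_m\|\le2\eta$, and let $\lambda\downarrow0$. This gives

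$$\liminf_{\lambda\downarrow0}\big(\|e_\lambda-sv\|-\|e_\lambda\|\big)\ge-4\eta.$$

As $\eta$ is arbitrary, (4.1) yields

$$s\|e_\lambda\|\le\|e_\lambda+sv\|+\|e_\lambda-sv\|-2\|e_\lambda\|+o(1).$$

By (1.3), $\limsup\|e_\lambda\|\le\max\{\varepsilon,\kappa_{s/\varepsilon}(v)\}$ for every $\varepsilon>0$. Let $s\to0$ and then $\varepsilon\to0$. ∎

**Theorem 4.2.** *Assume (i), (ii) and $\Theta^*>0$. There are an m-accretive operator in $\mathbb R\oplus_1\ell^2$ and points $u,x_0$ such that $x_n\to0\in F$, while $J_tu$ does not converge.*

*Proof.* Fix $0<\eta<\min\{1,\Theta^*\}$ and put $\lambda_0=1$. Given $\lambda_{j-1}$, choose $n_j$ such that $\Delta_n(\lambda_{j-1}/2)\le2^{-j}$ for $n\ge n_j$. Then choose $\lambda_j\in(0,\lambda_{j-1}/2]$ with

$$G(2^{-j},\lambda_j)>\eta,\qquad\lambda_j\sum_{k=1}^{n_j}r_k\le2^{-j}.$$

Let $\phi_j$ be the nearest point map onto $[\lambda_j/2,\lambda_{j-1}/2]$, and define

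$$f_j(\tau)=\frac\eta4\lambda_j-|\phi_j(\tau)-\lambda_j|.$$

Since $|f_j|\le\lambda_{j-1}$, (3.2) shows that $f=(f_j)$ is a nonexpansive mapping into $\ell^2$. Moreover $f_j(\tau)<0$ for $\tau\le\lambda_j/2$.

Apply Lemma 3.1, with $\Pi$ the coordinatewise positive part. The $j$-th $\ell^2$-coordinate of $J_tu$ vanishes for large $t$ and equals $\eta/4$ at $t=1/\lambda_j$. So $J_tu$ does not converge.

By (3.1),

$$y^n_j=\max_{0\le m\le n}\ \sum_{k=m+1}^n\omega_{k,n}r_kf_j(a_k/r_k). \tag{4.2}$$

As $f_j(\tau)\le(\tau-\lambda_j/2)_+$, we have $0\le y_j^n\le\Delta_n(\lambda_j/2)\to0$ for each $j$. It remains to find a square summable bound independent of $n$.

For $\tau\ge0$ we have $\lambda_j\le\tau+|\tau-\lambda_j|$ and

$$|\phi_j(\tau)-\lambda_j|\ge\tfrac12|\tau-\lambda_j|-(\tau-\lambda_{j-1}/2)_+.$$

Hence

$$r_kf_j(a_k/r_k)\le\tfrac14\big(\eta a_k-|a_k-\lambda_jr_k|\big)+(a_k-\lambda_{j-1}r_k/2)_+.$$

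The contribution of the first term to a sum in (4.2) is nonpositive if $1-\omega_{m,n}\ge2^{-j}$, by the choice of $\lambda_j$. Otherwise it is at most $2^{-j}$, by (2.1). Thus $y^n_j\le2^{1-j}$ for $n\ge n_j$. For $n<n_j$ the same bound follows from $f_j\le\lambda_j$. By dominated convergence $y^n\to0$ in $\ell^2$, and so $x_n\to0$. ∎

**Corollary 4.1.** *Assume (i), and consider the equivalence*

$$x_n\to p\quad\Longleftrightarrow\quad J_tu\to p. \tag{4.3}$$

*(1) It holds in all Banach spaces, for all $A,u,x_0,p$, if and only if (ii) holds and $\Theta=\Theta^*=0$.*

*(2) This is the case if all $\alpha_n>0$, $\rho_k=r_k/a_k\to\infty$ and $\log(\rho_k/\rho_{k-1})=O(a_k)$. In particular it is the case for the power sequences of Remark 2.4.*

*(3) If the norm is uniformly Gâteaux differentiable, (4.3) holds whenever $\inf r_n>0$.*

*Proof.* Part (1) follows from Theorems 3.3, 4.1(a) and 4.2. Part (3) follows from Theorems 2.1(b) and 4.1(b).

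In (2), condition (ii) holds because $\rho_k\to\infty$, and $\Theta=0$ by Proposition 2.1. Suppose that $|\log(\rho_k/\rho_{k-1})|\le ba_k$ for $k\ge2$, and fix $h>0$. Let $l$ be the first index with $\rho_l\ge1/\lambda$, and let $n$ be the first index with $\sum_{k=l}^na_k\ge h$.

As $\lambda\downarrow0$ we have $l\to\infty$, so this sum is eventually at most $2h$. Since $\rho_{l-1}<1/\lambda\le\rho_l$, it follows that $|\log(\lambda\rho_k)|\le2bh$ for $l\le k\le n$. Also $1-\omega_{l-1,n}\ge1-e^{-h}$. Therefore

$$\limsup_{\lambda\downarrow0}G(1-e^{-h},\lambda)\le e^{2bh}-1.$$

Letting $h\to0$ gives $\Theta^*=0$. ∎
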